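# Which generalized singular vectors does subspace projection regularization capture? All canonical angles for log-convex spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace projection regularization solves a Bayesian linear inverse problem on the Krylov subspaces $\mathcal S_k$ of the generalized Golub–Kahan bidiagonalization. Its existing analysis bounds the largest angle between $\mathcal S_k$ and the span $\mathcal Z_k$ of the $k$ leading generalized singular vectors. We estimate all angles between $\mathcal S_k$ and every $\mathcal Z_j$. We assume exact arithmetic, nonzero data coefficients, and generalized singular values $\gamma_i$ that are distinct, log-convex and extend far enough below $\gamma_k$. Outside a transition band the angles are then close to $0$ or $\pi/2$, and an explicit integral counts each kind. A second integral gives the exponent of the distance from each captured vector to $\mathcal S_k$, from above and from below. The bounds are nonasymptotic, and the data enter their error terms only through a logarithm. For $\gamma_i\propto i^{-\alpha}$ with $\alpha>1/2$ and standard Gaussian data models, with high probability $\mathcal Z_j$ is captured after about $\kappa_\alpha j$ steps and not earlier, where $\kappa_\alpha=\sqrt\pi\,\Gamma(1+\frac1{2\alpha})/\Gamma(\frac12+\frac1{2\alpha})$. Exponential and stretched exponential decay are also treated.

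**Keywords:** Bayesian inverse problem · generalized Golub–Kahan bidiagonalization · canonical angles · Ritz values · constrained equilibrium measure

**MSC:** 65F22 · 65F10 · 62F15 · 31A15

## 1 Introduction

Many reconstruction tasks in imaging and geoscience lead, after discretization, to the model
$$
b=Ax+\epsilon,\qquad \epsilon\sim\mathcal N(0,M),\qquad x\sim\mathcal N(0,\lambda^{-1}N),
$$
with an ill-conditioned matrix $A$ and positive definite covariances $M$ and $N$. The posterior mean is a filtered expansion in the right generalized singular vectors $z_1,z_2,\dots$, ordered by decreasing generalized singular values $\gamma_1,\gamma_2,\dots$. This makes $\mathcal Z_j=\operatorname{span}\{z_1,\dots,z_j\}$ a natural space in which to seek a solution, but it is too expensive to compute for large problems.

The generalized Golub–Kahan bidiagonalization (gen-GKB), applied to such problems by Chung and Saibaba [7], supplies the cheaper spaces
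$$
\mathcal S_k=\mathcal K_k(NA^\top M^{-1}A,\ NA^\top M^{-1}b).
$$
Li [15] minimizes the data misfit over $\mathcal S_k$ and stops early. The method is justified by comparing $\mathcal S_k$ with $\mathcal Z_k$. Theorem 4.1 of [15] states that, in the $N^{-1}$-inner product,
$$
\operatorname{dist}(\mathcal S_k,\mathcal Z_k)=\frac{\|\Delta_k\|}{(1+\|\Delta_k\|^2)^{1/2}}, \tag{1.1}
$$
where $\Delta_k$ is a scaled Lagrange interpolation matrix. An approximate bound on $\|\Delta_k\|$ is then derived for exponentially decaying $\gamma_i$ and for steps at which the noise is negligible.

For identity covariances this approach goes back to Hansen [9] and Huang and Jia [10]. Its most detailed form is due to Jia [11, 12], who estimates $\|\Delta_k\|$ for exponential and algebraic decay and finds that the distance approaches one when the decay is slow. In that regime (1.1) says little. It cannot distinguish one missing direction from many, and it does not tell how many more steps would recover them.

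Potential theory offers another approach. Using the constrained equilibrium problem of Rakhmanov [16], Kuijlaars [14] described which eigenvalues the Lanczos method finds; see also [2, 4]. These results concern sequences of matrices with a limiting eigenvalue distribution, with the number of steps proportional to the dimension. Finer asymptotics are known for analytic node densities and weights [1]. For a single matrix, Beckermann and Helart [3] obtained upper bounds of this type on the conjugate gradient error. Hanke [8] studied superlinear convergence to the extreme eigenpair for inverses of elliptic operators. An inverse problem calls for bounds in both directions, for one matrix, with rough data and with $k$ far below the dimension.

We prove such bounds. Our contributions are the following.

- For any simple spectrum and nonzero data coefficients, we replace the nodes $\gamma_1^2,\dots,\gamma_k^2$ behind (1.1) by an arbitrary set of $k$ nodes. The resulting matrix controls every angle between $\mathcal S_k$ and every $\mathcal Z_j$ (Theorem 2.1).
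- For log-convex spectra that satisfy the resolution condition (3.5), we locate the passage of the angles from $0$ to $\pi/2$, count the Ritz values, and estimate the distance from each captured $z_i$ to $\mathcal S_k$ on both sides (Theorem 4.1). No decay law or Picard condition is needed.
- Under (3.5) and for Gaussian data, we evaluate the number of lost directions, $\sum_i\sin^2\theta_i(\mathcal Z_k,\mathcal S_k)$, at every noise level (Section 5). With high probability it behaves as follows, with explicit constants $C_0$ and $\rho_\alpha$.

| $\gamma_i/\gamma_0$ | Lost directions |
|---|---|
| $e^{-\alpha i}$ | $O(1)$ |
| $e^{-\alpha i^\zeta}$, $0<\zeta<1$ | $(C_0+o(1))\,k^{1-\zeta}/(\alpha\zeta)$ |
| $i^{-\alpha}$, $\alpha>1/2$ | $\rho_\alpha k+O(\ln^2k)$ |

Several tools are borrowed. Our measure is a constrained equilibrium measure, written as a mixture of arcsine laws as in [4, 6], and the equation for its endpoint is the analogue of those in [3, 4, 14]. Discretizing a potential by cells of equal mass is classical [17]. The singular value bound in Lemma 2.2 is due to Beckermann and Townsend [5]. Karnik, Romberg and Davenport [13] used such bounds to control the transition band of prolate matrices. The new step is to choose near-equilibrium nodes inside the spectrum and use them as coordinates on $\mathcal S_k$, which gives upper and lower bounds together.

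Section 2 treats arbitrary nodes. Section 3 constructs the measure and the nodes for log-convex spectra. Section 4 proves the main theorem, Section 5 applies it to model spectra, and Section 6 concludes.

## 2 The solution subspaces in GSVD coordinates

Write $M^{-1}=L_M^\top L_M$ and $r=\operatorname{rank}A$. The generalized singular value decomposition (GSVD) provides an $N^{-1}$-orthonormal basis $\{z_i\}$ and orthonormal vectors $u_{A,1},\dots,u_{A,r}$ such that $L_MAz_i=\gamma_iu_{A,i}$ for $i\le r$ and $Az_i=0$ for $i>r$. As in [15, Theorem 4.1], we assume throughout that
$$
\gamma_1>\dots>\gamma_r>0,\qquad d_i:=u_{A,i}^\top L_Mb\neq0\quad(1\le i\le r).
$$
Fix $1\le k<r$ and put
$$
t_i=\gamma_i^2,\qquad c_i=\gamma_id_i,\qquad g_i=1-t_{i+1}/t_i .
$$
The matrix $NA^\top M^{-1}A$ has the eigenpairs $(t_i,z_i)$, and $NA^\top M^{-1}b=\sum_ic_iz_i$. Hence
$$
\mathcal S_k=\Big\{\sum_{i=1}^rc_iP(t_i)z_i:\ \deg P<k\Big\}. \tag{2.1}
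$$
We identify $\mathcal Z_r$ with $\mathbb R^r$ through the basis $\{z_i\}$, so that the $N^{-1}$-norm becomes the Euclidean norm. The *Ritz values* are the eigenvalues of the compression of $T=\operatorname{diag}(t_i)$ to $\mathcal S_k$. They are the squared singular values of the bidiagonal matrix of gen-GKB.

**Definition 2.1.** For $1\le j<r$, the canonical angles $\theta_i=\theta_i(\mathcal Z_j,\mathcal S_k)$ are the numbers $0\le\theta_1\le\dots\le\theta_j\le\pi/2$ whose cosines are the singular values of the orthogonal projection from $\mathcal Z_j$ into $\mathcal S_k$, padded with zeros if $j>k$.

For a set $I\subset\{1,\dots,r\}$ of $k$ indices, let $\ell_i$, $i\in I$, be the Lagrange basis polynomials for the nodes $\{t_i\}_{i\in I}$. Define
$$
(\Delta_I)_{li}=\frac{c_l}{c_i}\,\ell_i(t_l),\qquad l\notin I,\ i\in I .
$$
The choice $I=\{1,\dots,k\}$ gives the matrix $\Delta_k$ of [15], and (1.1) says that $\tan\theta_k(\mathcal Z_k,\mathcal S_k)=\|\Delta_k\|$.

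**Lemma 2.1.** *With the coordinates in $I$ listed first,*
$$
\mathcal S_k=\{(u,\Delta_Iu):u\in\mathbb R^k\},\qquad \mathcal S_k^\perp=\{(-\Delta_I^\top v,v):v\in\mathbb R^{r-k}\}.
$$
*For $i\in I$, the column $\Delta_Ie_i$ satisfies*
$$
\frac{\|\Delta_Ie_i\|}{(1+\|\Delta_I\|^2)^{1/2}}\le\operatorname{dist}(z_i,\mathcal S_k)\le\|\Delta_Ie_i\|. \tag{2.2}
$$

*Proof.* Inserting $P=\sum_{i\in I}P(t_i)\ell_i$ into (2.1) gives the formula for $\mathcal S_k$, and hence that for its complement. The distance is therefore the maximum of $|v^\top\Delta_Ie_i|/(\|v\|^2+\|\Delta_I^\top v\|^2)^{1/2}$ over $v\ne0$. This gives (2.2). ∎

**Lemma 2.2** ([5, Corollary 4.2]). *Let $X$ have the entries $p_lq_i/(s_l-s_i')$, where $0\le s_l\le\xi<\xi'\le s_i'$ and $\xi>0$. Then, for every integer $m\ge0$,*
$$
\sigma_{m+1}(X)\le4\exp\Big(-\frac{\pi^2m}{\ln\big(16/(1-\xi/\xi')\big)}\Big)\|X\| .
$$

Here we have bounded the cross-ratio in [5] by $1/(1-\xi/\xi')$. Singular values beyond the size of $X$ are taken to be zero.

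**Theorem 2.1.** *Let $I$ be any set of $k$ indices, let $1\le j<r$, and put $\nu=\#\{i\in I:i\le j\}$. For integers $m\ge0$ and $0\le p<j$, let*
$$
\varepsilon=4\|\Delta_I\|\exp\Big(-\frac{\pi^2m}{\ln\big(16/(1-t_{j+1}/t_{j-p})\big)}\Big).
$$
*Then $\tan\theta_i\le\varepsilon$ for $1\le i\le\nu-m-p$, and $\cot\theta_i\le\varepsilon$ for $\nu+m+p<i\le j$.*

*Proof.* With $W(t)=\prod_{i\in I}(t-t_i)$ we have $\ell_i(t_l)=W(t_l)/\big((t_l-t_i)W'(t_i)\big)$. Let $X$ be the block of $\Delta_I$ with rows $l>j$ and columns $i\le j-p$. Let $Y$ be the block with rows $l\le j-p$ and columns $i>j$. Lemma 2.2 applies to $X$ and $Y^\top$, so $\sigma_{m+1}(X)\le\varepsilon$ and $\sigma_{m+1}(Y)\le\varepsilon$.

Among the vectors $u$ supported on $\{i\in I:i\le j-p\}$, there is thus a subspace of dimension at least $\nu-p-m$ on which $\|Xu\|\le\varepsilon\|u\|$. The component of $(u,\Delta_Iu)$ orthogonal to $\mathcal Z_j$ is $Xu$, and its component in $\mathcal Z_j$ has norm at least $\|u\|$. By the minimax principle, at least $\nu-p-m$ of the cosines are at least $(1+\varepsilon^2)^{-1/2}$.

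Next take $v$ supported on $\{l\notin I:l\le j-p\}$. The component of $(-\Delta_I^\top v,v)\in\mathcal S_k^\perp$ orthogonal to $\mathcal Z_j$ is $-Y^\top v$. The same argument shows that at least $j-\nu-p-m$ of the sines are at least $(1+\varepsilon^2)^{-1/2}$. ∎

It remains to find a set $I$ for which $\|\Delta_I\|$ is moderate and $\nu$ is known.

## 3 Equilibrium nodes for log-convex spectra

### 3.1 The equilibrium measure

Put $y_i=-\ln t_i$ and $h_i=y_{i+1}-y_i$, so that $g_i=1-e^{-h_i}\le h_i$. The spectrum is *log-convex* if $\gamma_i^2\le\gamma_{i-1}\gamma_{i+1}$ for $1<i<r$. Equivalently, $h_i$ and $g_i$ are nonincreasing. We assume this in Sections 3 and 4.

**Definition 3.1.** A *counting function* is a convex function $F:\mathbb R\to[0,\infty)$ with $F(-\infty)=0$ and $F(y_i)=i$ for $1\le i\le r$.

Piecewise linear interpolation always provides one. We fix any counting function and write $F'$ for its right derivative. For $u>0$ let
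$$
\psi(u)=(1-e^{-u})^{-1/2},\qquad\chi(u)=\pi^{-1}e^{-u/2}\psi(u).
$$
The function $\chi$ is the density of $-\ln\sin^2\xi$ for $\xi$ uniform on $(0,\pi/2)$. Moreover,
$$
\int_0^u\psi=2\operatorname{arcosh}e^{u/2},\qquad\int_0^\infty(\psi-1)=\ln4,\qquad\int_0^u\chi(v)\psi(u-v)\,dv=1. \tag{3.1}
$$
The last identity follows by substituting $s=e^v$ and using $\int_1^Es^{-1}\big((E-s)(s-1)\big)^{-1/2}ds=\pi E^{-1/2}$.

Our results are expressed through three functions:
$$
\begin{aligned}
K(y)&=\int_0^\infty\psi(u)F'(y-u)\,du,\\
F_k(y)&=\int_0^\infty\chi(u)\min\{K(y-u),k\}\,du,\\
G_k(y)&=\int_0^\infty\psi(u)\big(k-K(y+u)\big)_+\,du .
\end{aligned}
$$
We will see that $K(y_j)$ marks the step at which $\mathcal Z_j$ is captured. Before that step, $F_k(y_j)$ counts its captured directions. After it, $G_k(y_j)$ is the exponent of the distance from $z_j$ to $\mathcal S_k$.

By (3.1) and Tonelli's theorem, $F(y)=\int_0^\infty\chi(u)K(y-u)\,du$. Therefore
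$$
j-F_k(y_j)=\int_0^\infty\chi(u)\big(K(y_j-u)-k\big)_+\,du. \tag{3.2}
$$

**Lemma 3.1.** *The function $K-F$ is continuous and nondecreasing, and $0\le K-F\le F'\ln4$. There is a unique $a$ with $K(a)=k$. It satisfies*
$$
0<y_k-a\le\ln4,\qquad F'(a)\le1/g_k,\qquad 0<k-F(a)\le(\ln4)/g_k .
$$

*Proof.* We have $K(y)-F(y)=\int_0^\infty(\psi(u)-1)F'(y-u)\,du$, and $F'$ is nondecreasing. This gives the first claim. Thus $K$ increases continuously from $0$ to $\infty$, strictly where it is positive, so $a$ exists and is unique. Since $\psi>1$, we have $0<F(a)<k$ and hence $a<y_k$. Convexity gives $0<F'(a)\le1/h_k\le1/g_k$ and
$$
F'(a)(y_k-a)\le k-F(a)\le F'(a)\ln4 . \qquad ∎
$$

The threshold $e^{-a/2}$ therefore always lies between $\gamma_k$ and $2\gamma_k$. Let $\omega_v$ be the arcsine probability measure on $[0,e^{-v}]$, and define
$$
\mu=\int_{-\infty}^a\omega_v\,dK(v),\qquad\eta=g_k^2t_k/16 .
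$$
The measure $\mu$ has mass $k$, and $\mu([e^{-y},\infty))=F_k(y)$.

**Lemma 3.2.** *We have $F_k'\le\min\{F',1/g_k\}$ almost everywhere. The function $\varphi=F_k\circ F^{-1}$ on $(0,\infty)$ is strictly increasing, concave and $1$-Lipschitz. It tends to $k$ at infinity, and $\varphi(x)=x$ for $x\le F(a)$. Every interval $J$ satisfies*
$$
\mu(J)\le\tfrac12(|J|/\eta)^{1/2}. \tag{3.3}
$$
*For $t=e^{-y}$ and $t'=e^{-y'}$,*
$$
\int\ln\Big|\frac{t-s}{t'-s}\Big|\,d\mu(s)=G_k(y)-G_k(y'). \tag{3.4}
$$

*Proof.* The functions $F_k$ and $F$ have the densities
$$
F_k'(y)=\int_{v<\min(y,a)}\chi(y-v)\,dK(v),\qquad F'(y)=\int_{v<y}\chi(y-v)\,dK(v)
$$
almost everywhere. Hence $F_k'\le F'$, with equality to the left of $a$. Since $\psi$ decreases, $e^{y/2}F_k'(y)$ is positive and decreasing on $(a,\infty)$. As $F'$ is nondecreasing, the claims about $\varphi$ follow. We also obtain
$$
F_k'(y)\le F'(a)e^{-(y-a)_+/2}\le g_k^{-1}\min\{1,e^{-(y-y_k)/2}\}.
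$$
So $\mu$ has density at most $g_k^{-1}(t_ks)^{-1/2}$ at $s>0$, and integration gives (3.3).

By (3.3), the integral in (3.4) converges absolutely. The classical formula for the potential of the arcsine law reads
$$
\int\ln|t-s|\,d\omega_v(s)=\ln(e^{-v}/4)+\int_0^{(v-y)_+}\psi(u)\,du .
$$
The integral of the last term against $dK(v)$ over $v\le a$ equals $G_k(y)$. Subtracting the formulas for $t$ and $t'$ and then integrating proves (3.4). ∎

### 3.2 Choosing nodes inside the spectrum

To imitate $\mu$ by $k$ of the $t_i$, we need the *resolution condition*
$$
\gamma_r\le g_k\gamma_k/4 . \tag{3.5}
$$
Some restriction of this kind is needed, since at most $r-k$ directions of $\mathcal Z_k$ can be lost. Under (3.5), let $q$ be the first index with $t_q\le\eta$. Then $k<q\le r$. Define
$$
i_m=\lfloor\varphi^{-1}(m)\rfloor\quad(1\le m<k),\qquad i_k=q,\qquad I=\{i_1,\dots,i_k\}. \tag{3.6}
$$

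**Lemma 3.3.** *Assume (3.5). Then $1\le i_1<\dots<i_k$, and the following hold.*

1. *$I$ contains every $i$ with $y_i\le a$.*
2. *$|\#\{i\in I:y_i\le y\}-F_k(y)|\le1$ for all $y$.*
3. *The nodes $t_i$, $i\in I$, are at least $\eta$ apart.*
4. *There is an index $l_0\le k$ outside $I$, and $|t_{l_0}-t_i|\ge\eta$ for all $i\in I$.*

*Proof.* Since $\varphi$ is $1$-Lipschitz and $\varphi(x)\le x$, we have $1\le i_1<\dots<i_{k-1}$ and $m-1<\varphi(i_m)\le m$ for $m<k$. By (3.3), $k-\frac12\le\varphi(q)<k$. Hence $i_{k-1}<i_k$, and $m-1<F_k(y_{i_m})\le m$ for all $m\le k$. This proves 2. If $y_i\le a$, then $i\le F(a)<k$ and $\varphi(i)=i$, which proves 1.

Let $\delta_m=\varphi(i_{m+1})-\varphi(i_m)$ be the $\mu$-mass between two consecutive nodes. We have just seen that $\delta_{k-1}\ge\frac12$. For $m\le k-2$, concavity gives $\varphi(i_{m+1}+1)-\varphi(i_{m+1})\le\delta_m$, so
$$
2\delta_m\ge\varphi(i_{m+1}+1)-\varphi(i_m)>(m+1)-m=1 .
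$$
Now 3 follows from (3.3). Finally, $l_0$ exists because $q>k$, and $t_i-t_{i+1}=g_it_i\ge g_kt_k\ge\eta$ for all $i\le k$. ∎

**Lemma 3.4.** *Let $s_1,\dots,s_k>0$ be at least $\eta'$ apart, where $0<\eta'\le\eta$. Suppose that $|\#\{m:s_m\ge t\}-\mu([t,\infty))|\le D$ for all $t>0$. Let $\ell_m$ be the Lagrange basis polynomials for these points. Then, for $t>0$,*
$$
\ln|\ell_m(t)|-G_k(-\ln t)+G_k(-\ln s_m)\le4(D+1)\ln\Big(1+\frac{|t-s_m|}{\eta'}\Big)+2 .
$$
*If $t$ is at least $\eta'$ away from all the points, the same bound holds for the absolute value of the left side.*

*Proof.* For real $s$ put
$$
f(s)=\ln\max\{|t-s|,\eta'\}-\ln\max\{|s_m-s|,\eta'\}.
$$
Then $\ln|\ell_m(t)|\le\sum_{m'\ne m}f(s_{m'})$, with equality under the additional hypothesis.

The function $f$ vanishes at $\pm\infty$ and satisfies $|f|\le\ln(1+|t-s_m|/\eta')$. It is monotone on each of the three intervals determined by the points $\min(t,s_m)-\eta'$ and $\max(t,s_m)+\eta'$. Its total variation is therefore at most $4\ln(1+|t-s_m|/\eta')$. On every half-line $[s,\infty)$, the number of points $s_{m'}$ with $m'\ne m$ differs from the $\mu$-mass by at most $D+1$. Integration by parts gives
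$$
\Big|\sum_{m'\ne m}f(s_{m'})-\int f\,d\mu\Big|\le4(D+1)\ln\Big(1+\frac{|t-s_m|}{\eta'}\Big).
$$

It remains to remove the truncation. For every $\xi$, (3.3) gives
$$
0\le\int\ln_+\frac{\eta'}{|\xi-s|}\,d\mu(s)=\int_0^{\eta'}\mu\big((\xi-x,\xi+x)\big)\frac{dx}x\le\sqrt2 .
$$
Hence $\int f\,d\mu$ differs by at most $\sqrt2$ from the integral in (3.4) with $t'=s_m$. ∎

## 4 Approximation properties of the solution subspaces

Under (3.5), define
$$
L=1+h_1+\ln\frac1{g_k},\qquad
\tau=\Big(\sum_{l:\,\gamma_l<2\gamma_k}c_l^2\Big)^{1/2},\qquad
\Lambda=\max_{i\le q}\frac{t_k}{t_i}\,\frac{\tau}{|c_i|}.
$$
Taking $i=k$ shows that $\Lambda\ge1$. In this section $C$ denotes an absolute constant, which may change from line to line.

**Theorem 4.1.** *Let $\gamma_1>\dots>\gamma_r>0$ be log-convex, let all $d_i$ be nonzero, and assume (3.5). Write $\theta_i=\theta_i(\mathcal Z_j,\mathcal S_k)$.*

**(i)** *Let $1\le i\le j<r$ and $x=|i-F_k(y_j)|\ge2$. Then*
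$$
\Lambda\exp\Big(CL-\frac{\pi^2x}{2\ln\big(16+64/(xg_j)\big)}\Big)\ \ge\
\begin{cases}\tan\theta_i&\text{if }i<F_k(y_j),\\ \cot\theta_i&\text{if }i>F_k(y_j).\end{cases}
$$

**(ii)** *Let $j\le k$. Both $\sum_{i=1}^j\cos^2\theta_i$ and the number of Ritz values above $(t_j+t_{j+1})/2$ differ from $F_k(y_j)$ by at most $CL(L+\ln\Lambda)$.*

**(iii)** *If $K(y_i)\le k$, and in particular if $\gamma_i\ge2\gamma_k$, then*
$$
\Big|\ln\operatorname{dist}(z_i,\mathcal S_k)+G_k(y_i)-\ln\frac{\tau}{|c_i|}\Big|\le16\ln\frac{\gamma_i}{\gamma_k}+CL+2\ln\Lambda .
$$

*Proof.* Let $I$ be the set (3.6), and put $u_i=(y_k-y_i)_+$.

*Step 1: the columns of $\Delta_I$.* Let $i\in I$ and $l\notin I$. By Lemma 3.3, $y_l>a$. Hence $G_k(y_l)=0$, and $t_l<4t_k$ by Lemma 3.1. It follows that $|t_l-t_i|/\eta\le64e^{u_i}/g_k^2$. Lemma 3.4 with $D=1$ and $\eta'=\eta$ yields
$$
\ln|\ell_i(t_l)|\le-G_k(y_i)+8u_i+CL,\qquad\ln|\ell_i(t_{l_0})|\ge-G_k(y_i)-8u_i-CL .
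$$
We also have $\sum_{l\notin I}c_l^2\le\tau^2$, and the definition of $\Lambda$ gives $|c_{l_0}|\ge\tau/(4\Lambda)$. Therefore
$$
\frac{\tau}{\Lambda|c_i|}e^{-G_k(y_i)-8u_i-CL}\le\|\Delta_Ie_i\|\le\frac{\tau}{|c_i|}e^{-G_k(y_i)+8u_i+CL}. \tag{4.1}
$$

*Step 2: the norm of $\Delta_I$.* Since $\tau/|c_i|\le\Lambda e^{u_i}$ for $i\in I$, (4.1) gives
$$
\|\Delta_I\|\le\Lambda e^{CL}\sum_{i\in I}e^{9u_i-G_k(y_i)} .
$$
By Lemmas 3.1 and 3.3, at most $1+(\ln4)/g_k$ indices $i\in I$ have $y_i>a$. Each contributes at most $4^9$ to the sum.

For the other indices put $w_i=a-y_i\ge0$, so that $u_i\le w_i+\ln4$. For $0\le v\le w_i$, the interval $[a-v,a]$ contains at least $\lfloor v/h_1\rfloor$ of the $y_l$. Since $K-F$ is nondecreasing,
$$
k-K(a-v)\ge F(a)-F(a-v)\ge v/h_1-2 .
$$
As $\psi\ge1$, we get $G_k(y_i)\ge w_i^2/(2h_1)-2w_i$, and hence $9w_i-G_k(y_i)\le72h_1-w_i$. The $w_i$ are at least $h_k$ apart, so $\sum e^{-w_i}\le1/g_k$. Altogether,
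$$
\|\Delta_I\|\le\Lambda e^{CL}. \tag{4.2}
$$
Part (iii) follows from (2.2), (4.1) and (4.2), because $K(y_i)\le k$ implies $i\in I$.

*Step 3: the angles.* Lemma 3.3 gives $|\nu-F_k(y_j)|\le1$. Put $n_0=\nu-i$ in the first case of (i) and $n_0=i-\nu-1$ in the second. In both cases $x-2\le n_0<j$. Apply Theorem 2.1 with $m=\lceil n_0/2\rceil$ and $p=\lfloor n_0/2\rfloor$. Then $m\ge x/2-1$ and $p+1\ge x/4$. Log-convexity gives $y_{j+1}-y_{j-p}\ge(p+1)g_j$. Since $(1-e^{-z})^{-1}\le1+1/z$ for $z>0$,
$$
\frac{16}{1-t_{j+1}/t_{j-p}}\le16+\frac{64}{xg_j}.
$$
Together with (4.2), this proves (i).

If $j\le k$, then $g_j\ge g_k$, and the bound in (i) is at most $\Lambda\exp(CL-x/(CL))$. We bound $\sin^2\theta_i$ for $i<F_k(y_j)$, and $\cos^2\theta_i$ for the other $i$, by the square of this quantity when $x\ge CL(L+\ln\Lambda)$ and by one otherwise. Summation proves the first claim of (ii).

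*Step 4: the Ritz values.* Let $j\le k$ and $\bar t=(t_j+t_{j+1})/2$, and consider the form $Q(z)=z^\top(T-\bar t)z$ on $\mathcal S_k$. Take the blocks $X,Y$ from the proof of Theorem 2.1 with $p=0$. By (4.2), some $m\le CL(L+\ln\Lambda)$ gives $\varepsilon^2<g_k/8$.

On a subspace of dimension at least $\nu-m$ of vectors $u$ supported on $\{i\in I:i\le j\}$, we have $\|Xu\|\le\varepsilon\|u\|$. For nonzero $u$ in this subspace,
$$
Q(u,\Delta_Iu)\ge\tfrac12g_kt_j\|u\|^2-t_j\|Xu\|^2>0 .
$$
On a subspace of dimension at least $k-\nu-m$ of vectors $u$ supported on $\{i\in I:i>j\}$, we have $\|Yu\|\le\varepsilon\|u\|$. Since $t_l<4t_k\le4t_j$ for $l\notin I$, every nonzero $u$ in this subspace satisfies
$$
Q(u,\Delta_Iu)\le-\tfrac12g_kt_j\|u\|^2+4t_j\|Yu\|^2<0 .
$$
The number of Ritz values above $\bar t$ thus lies between $\nu-m$ and $\nu+m$. ∎

We next bound $\Lambda$ for random data. We call the data *Gaussian of order $\beta\ge0$* if each $d_i$ is normally distributed, possibly with variance zero, and the numbers $\varrho_i=(\mathbb Ed_i^2)^{1/2}$ are positive and satisfy
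$$
1\le\varrho_i/\varrho_{i+1}\le(\gamma_i/\gamma_{i+1})^{1+\beta}. \tag{4.3}
$$
If $x$ is drawn from the prior independently of the noise, then $\varrho_i^2=1+\gamma_i^2/\lambda$, and (4.3) holds with $\beta=0$ for every $\lambda$. It also holds under the Picard model $|u_{A,i}^\top L_Mb_{\rm true}|\propto\gamma_i^{1+\beta}$ used in [11, 15], at every noise level including zero.

**Lemma 4.1.** *Let the spectrum be as in Theorem 4.1, and let the data be Gaussian of order $\beta$. Put $R=\sum_{l\ge k}t_l/t_k$, let $0<\delta<1$, and set $E=C(1+\beta)L+C\ln(R/\delta)$. With probability at least $1-\delta$,*
$$
\ln\Lambda\le E,\qquad\Big|\ln\frac\tau{|c_i|}\Big|\le E+(4+\beta)\ln\frac{\gamma_i}{\gamma_k}\quad(i\le k).
$$

*Proof.* A normal variable $d$ with $\mathbb Ed^2=\varrho^2>0$ satisfies
$$
\mathbb P(|d|\le x\varrho)\le3x\qquad(x>0). \tag{4.4}
$$
This is clear if $x\ge1/3$ or the variance is zero. Otherwise it suffices to bound the density by $1/\varrho$ on $[-\varrho/3,\varrho/3]$. That bound is immediate if the standard deviation is at least $\varrho/\sqrt2$. If it is smaller, the mean is at least $\varrho/3$ away from this interval, and a normal density at distance $w$ from its mean is at most $(2\pi e)^{-1/2}/w$.

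By the choice of $q$, we have $t_q\ge e^{-h_1}\eta\ge e^{-CL}t_k$. With $H=e^{C(1+\beta)L}$, log-convexity and (4.3) give $\gamma_i\varrho_i\ge\gamma_k\varrho_k/H$ for $i\le q$, as well as
$$
\mathbb E\tau^2\le4^{1+\beta}\Big(\frac4{g_k}+R\Big)t_k\varrho_k^2\le HRt_k\varrho_k^2,\qquad
\sum_{i\le q}\frac{t_k}{t_i}\le\frac1{g_k}+\frac{t_k^2}{t_q^2}R\le HR .
$$
Take $x=\delta/(5HR)$. By (4.4) and Markov's inequality, the following hold together with probability at least $1-\delta$:
$$
\tau\le\frac{\gamma_k\varrho_k}x,\qquad|d_i|\ge x\varrho_i\frac{t_k}{t_i}\quad(i\le q),\qquad|d_i|\le\frac{\varrho_it_i}{xt_k}\quad(i\le k).
$$
On this event $\Lambda\le H/x^2$. For $i\le k$ we also have $x^2(\gamma_k/\gamma_i)^{4+\beta}\le|c_k/c_i|\le\tau/|c_i|\le\Lambda t_i/t_k$. ∎

## 5 Results for model spectra

In this section the data are Gaussian of order $\beta$. The positive constants $c,C$ and the implied constants may depend on $\beta$ and on the decay model. They do not depend on $k$, $r$, $\gamma_0$ or the noise level.

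### 5.1 Exponential decay

**Corollary 5.1.** *Let $\gamma_i=\gamma_0e^{-\alpha i}$ with $\alpha>0$, assume (3.5), and let $0<\delta<1$. With probability at least $1-\delta$,*
$$
\sum_{i=1}^k\sin^2\theta_i(\mathcal Z_k,\mathcal S_k)\le C\ln(2/\delta),
$$
*and for all $i\le k-(\ln2)/\alpha$,*
$$
\ln\operatorname{dist}(z_i,\mathcal S_k)=-\alpha(k-i)^2+O\big(k-i+\ln(2/\delta)\big).
$$

*Proof.* Here $L$ and $R$ are bounded, and we may take $F'=1/(2\alpha)$ wherever $F>0$. Lemma 3.1 gives $0\le k-F_k(y_k)\le k-F(a)=O(1)$. It also gives $k-K(v)=(a-v)/(2\alpha)+O(1)$ on $[y_1,a]$, and $a-y_i=2\alpha(k-i)+O(1)$. By (3.1), $G_k(y_i)=\alpha(k-i)^2+O(k-i)$. Apply Theorem 4.1(ii), (iii) and Lemma 4.1. ∎

This is the model considered in [15]. The corollary also covers the steps at which noise dominates, and (3.5) only asks that $r-k$ exceed a constant.

### 5.2 Stretched exponential decay

**Corollary 5.2.** *Let $\gamma_i=\gamma_0e^{-\alpha i^\zeta}$ with $\alpha>0$ and $0<\zeta<1$, and let $r\ge2k$. As $k\to\infty$, with probability at least $1-k^{-2}$,*
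$$
\sum_{i=1}^k\sin^2\theta_i(\mathcal Z_k,\mathcal S_k)=\big(C_0+o(1)\big)\frac{k^{1-\zeta}}{\alpha\zeta},\qquad C_0=\frac2\pi\int_{\pi/6}^{\pi/2}\ln(2\sin\xi)\,d\xi\approx0.323 .
$$

*Proof.* Take $F(y)=\big((y+2\ln\gamma_0)_+/(2\alpha)\big)^{1/\zeta}$. Then $F'(y_k)=k^{1-\zeta}/(2\alpha\zeta)$, and $F'(y_k-u)/F'(y_k)\to1$ for each $u$. By (3.1) and dominated convergence, $(K(y_k-u)-k)/F'(y_k)\to\ln4-u$. For $u\ge0$ this ratio is at most $\ln4$. Hence (3.2) gives
$$
\frac{k-F_k(y_k)}{F'(y_k)}\longrightarrow\int_0^{\ln4}\chi(u)(\ln4-u)\,du=2C_0 .
$$
For large $k$, (3.5) holds and $L+\ln R=O(\ln k)$. By Lemma 4.1, the error in Theorem 4.1(ii) is $O(\ln^2k)$. ∎

### 5.3 Algebraic decay

Define
$$
\kappa_\alpha=\frac{\sqrt\pi\,\Gamma(1+\frac1{2\alpha})}{\Gamma(\frac12+\frac1{2\alpha})},\qquad
\rho_\alpha=\frac2\pi\int_0^{\pi/2}\big(\kappa_\alpha\sin^{1/\alpha}\xi-1\big)_+d\xi,
$$
$$
\Phi_\alpha(x)=\int_0^\infty\psi(u)\big(1-xe^{u/(2\alpha)}\big)_+du .
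$$

**Corollary 5.3.** *Let $\gamma_i=\gamma_0i^{-\alpha}$ with $\alpha>1/2$. Then $\kappa_\alpha>1$ and $0<\rho_\alpha<1$. If $k\ge C$ and $r\ge Ck^{1+1/\alpha}$, the following hold with probability at least $1-k^{-2}$.*

**(a)** *The angles between $\mathcal Z_k$ and $\mathcal S_k$ satisfy*
$$
\begin{aligned}
\tan\theta_i&\le1/k&&\text{for }i\le(1-\rho_\alpha)k-C\ln^2k,\\
\cot\theta_i&\le1/k&&\text{for }i\ge(1-\rho_\alpha)k+C\ln^2k.
\end{aligned}
$$

**(b)** *We have $\|\Delta_k\|\ge e^{ck}$. The number of Ritz values not exceeding $(t_k+t_{k+1})/2$ is $\rho_\alpha k+O(\ln^2k)$.*

**(c)** *For $i\le k/\kappa_\alpha$, $\ \ln\operatorname{dist}(z_i,\mathcal S_k)=-k\,\Phi_\alpha(\kappa_\alpha i/k)+O(\ln k)$.*

**(d)** *The largest angle $\theta_j=\theta_j(\mathcal Z_j,\mathcal S_k)$ satisfies*
$$
\begin{aligned}
\sin\theta_j&\le1/k&&\text{if }j\le k/\kappa_\alpha-Ck^{1/3}\ln^{2/3}k,\\
\cos\theta_j&\le1/k&&\text{if }j\ge k/\kappa_\alpha+Ck^{1/3}\ln^{4/3}k.
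\end{aligned}
$$

*Proof.* Take $F(y)=(\gamma_0^2e^y)^{1/(2\alpha)}$. Euler's beta integral gives
$$
K=\tfrac1{2\alpha}B\big(\tfrac1{2\alpha},\tfrac12\big)F=\kappa_\alpha F,
$$
and $\kappa_\alpha>1$ because $\psi>1$. Hence $\rho_\alpha>0$. By (3.2), $F_k(y_k)=(1-\rho_\alpha)k$, which is positive. Moreover, $G_k(y_i)=k\Phi_\alpha(\kappa_\alpha i/k)$.

Since $g_k\asymp1/k$, condition (3.5) holds and $L=O(\ln k)$. Since $\alpha>1/2$, we have $R=O(k)$. Lemma 4.1 with $\delta=k^{-2}$ shows that $\ln\Lambda$ and $|\ln(\tau/|c_i|)|$, $i\le k$, are $O(\ln k)$. Parts (a)–(c) now follow from Theorem 4.1. For the bound on $\|\Delta_k\|=\tan\theta_k$, use part (i) of that theorem with $x=\rho_\alpha k$, so that $xg_k\asymp1$.

For (d), put $x=\kappa_\alpha j/k$. Suppose first that $x<1$. Restricting the integral for $\Phi_\alpha$ to $u\le\alpha(1-x)$ and using $\psi(u)\ge u^{-1/2}$ gives $\Phi_\alpha(x)\ge c(1-x)^{3/2}$. As $\Phi_\alpha$ is nonincreasing, (c) yields
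$$
\sin^2\theta_j\le\sum_{i\le j}\operatorname{dist}(z_i,\mathcal S_k)^2\le k^{O(1)}e^{-ck(1-x)^{3/2}} .
$$
This proves the first claim. If $1<x\le\kappa_\alpha$, restricting (3.2) to $u\le\alpha(x-1)/\kappa_\alpha$ gives $j-F_k(y_j)\ge ck(x-1)^{3/2}$. Under the second hypothesis this exceeds a large multiple of $\ln^2k$, and Theorem 4.1(i) applies with $i=j$. If $j>k$, then $\theta_j=\pi/2$. ∎

For $\alpha=1$ we obtain
$$
\kappa_1=\frac\pi2,\qquad\rho_1=\sqrt{1-\frac4{\pi^2}}-\frac2\pi\arccos\frac2\pi\approx0.2105 .
$$
Thus $\mathcal S_k$ captures about the first $0.64k$ vectors $z_i$. It shares about $0.79k$ directions with $\mathcal Z_k$ and is nearly orthogonal to the remaining $0.21k$.

**Remark 5.1.** For suitable $\alpha>1$, the largest modulus at zero of the Lagrange polynomials for $t_1,\dots,t_k$ is approximated by $1+k/(2\alpha+1)$ in [12, Theorem 4.7]. This leads to estimates of $\|\Delta_k\|$ that are polynomial in $k$. Part (b) shows that such estimates cannot persist for fixed $\alpha$ and large $k$. It also shows that, in this model, the Ritz values do not all approximate $t_1,\dots,t_k$ in natural order. That is the premise under which the filter factors are interpreted in [15].

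The count in (a) survives perturbations that destroy log-convexity.

**Proposition 5.1.** *Suppose that $\ln(\gamma_i/\gamma_0)=-\alpha\ln i+O(i^{-\zeta})$ and $g_i\ge c\,i^{-\omega}$, where $\alpha>1/2$, $0<\zeta\le1$ and $\omega>0$. Then Corollary 5.3(a) holds with $Ck^{1-\zeta}\ln^2k$ in place of $C\ln^2k$, for $k\ge C$ and $r\ge Ck^{1+1/\alpha}$, with probability at least $1-k^{-2}$.*

*Proof.* Construct $F$, $a$, $\mu$, $q$ and $I$ from the unperturbed spectrum, whose logarithmic nodes we denote by $y_i^0$. Lemma 3.2 gives
$$
|F_k(y_i)-F_k(y_i^0)|\le C\min(i,k)\,i^{-\zeta}\le Ck^{1-\zeta}.
$$
Since $q=O(k^{1+1/\alpha})$, the true nodes $t_i$, $i\in I$, satisfy the hypotheses of Lemma 3.4 with $D=O(k^{1-\zeta})$ and $\eta'=\gamma_0^2k^{-O(1)}$.

If $l\notin I$, then $y_l^0>a$, that is, $l>k/\kappa_\alpha$. Hence $y_l\ge a-O(k^{-\zeta})$ and $G_k(y_l)=O(k^{1-\zeta})$. As $G_k\ge0$, Lemma 3.4 gives $\ln|\ell_i(t_l)|\le Ck^{1-\zeta}\ln k$ for all $i\in I$ and $l\notin I$.

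By (4.3), (4.4) and Markov's inequality, $(\sum_lc_l^2)^{1/2}\le k^{O(1)}\min_{i\le q}|c_i|$ with probability at least $1-k^{-2}$. On this event $\ln\|\Delta_I\|\le Ck^{1-\zeta}\ln k$. Apply Theorem 2.1 with $j=k$, $p=0$ and $m=\lceil Ck^{1-\zeta}\ln^2k\rceil$, noting that $\nu=(1-\rho_\alpha)k+O(1)$. ∎

## 6 Conclusion

Moving the interpolation nodes from the top of the spectrum to near-equilibrium positions extends the largest-angle formula (1.1) to estimates for all canonical angles. For simple log-convex spectra satisfying (3.5), the single function $K$ determines, up to the stated errors, when a dominant subspace is captured, how much of it is missing before then, and how fast its vectors converge afterwards. In the Gaussian models considered, the leading terms do not depend on the noise level.

These results concern subspaces in exact arithmetic. Large angles do not by themselves imply a poor regularized solution, and we do not claim that the logarithmic error terms are optimal. Theorem 4.1 leaves out coarse discretizations that violate (3.5), where the lower end of the spectrum must also be taken into account.
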